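\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath}

\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tor}{Tor}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Degree Gaps for Syzygies of Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Let $g$ be the cardinality of the smallest non-face of the simplicial
  complex of a hierarchical model. It is shown that, below degree $2^g$,
  the toric ring of the model has minimal $i$-th syzygies ($i\geq 1$) only
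  in the degrees $2^g-2^{g-m}$ with $i\leq m\leq g$. For $i\leq g+1$ the
  resulting lower bounds are attained by the model of all interactions of
  order $g-1$ on at least $g+1$ variables. The underlying statement about
  contingency tables also proves the gaps conjecture for trades with
  repeated blocks. For fixed $i$, the number of degrees of minimal $i$-th
  syzygies up to a fixed multiple of $2^g$ is bounded by a polynomial in $g$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Pairs of contingency tables with equal marginals are studied in statistics
as Markov moves, in commutative algebra as binomials of a toric ideal, and
in design theory as trades. Larger families of such tables govern the higher
syzygies of the ideal. This paper is about how small these families can be.
We begin with the notation, which follows \cite{kahle}.

Let $N=\set{1,\ldots,n}$, let $\mathcal{X}_1,\ldots,\mathcal{X}_n$ be finite
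sets with at least two elements each, and let $\mathcal{X}$ be their product.
A \emph{table} is a function $u:\mathcal{X}\to\mathbb{N}_0$, and its
\emph{degree} is $\abs{u}=\sum_x u(x)$. For $B\subseteq N$ we write $x_B$ for
the restriction of a cell $x\in\mathcal{X}$ to $B$. The marginal of $u$ on $B$
is
\begin{equation}
  u_B(y)=\sum_{x:\,x_B=y}u(x).
\end{equation}
A hierarchical model is specified by a simplicial complex $\Delta\neq 2^N$ on
$N$, which we assume to contain all singletons. Throughout, $g\geq 2$ is the
smallest cardinality of a non-face of $\Delta$.

\begin{definition}[Fiber]
  The \emph{fiber} of a table $u$ is the set of tables $v$ with $v_B=u_B$ for
  all $B\in\Delta$. The common degree of these tables is the degree of the
  fiber.
\end{definition}

Fix a field $\mathbb{K}$ and put
$\mathfrak{R}=\mathbb{K}[p_x:x\in\mathcal{X}]$. The toric ideal
$\mathcal{I}_\Delta\subseteq\mathfrak{R}$ is generated by the binomials
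$p^u-p^v$ with $u,v$ in a common fiber. Its graded Betti numbers and
\emph{initial degrees} are
\begin{equation}
  \beta_{i,j}=\dim_{\mathbb{K}}
  \Tor_i^{\mathfrak{R}}(\mathfrak{R}/\mathcal{I}_\Delta,\mathbb{K})_j,
  \qquad
  \tau_i=\inf\set{j:\beta_{i,j}\neq0}.
\end{equation}
Thus $\beta_{1,j}$ counts the minimal generators of degree $j$, or
equivalently the moves of degree $j$ in a minimal Markov basis \cite{ds}.
The number $\beta_{2,j}$ counts minimal relations among the generators, and
so on.

\begin{example}[Three independent binary variables]
  Here $g=2$, and $\mathcal{I}_\Delta$ is the ideal of the Segre variety
  $\mathbb{P}^1\times\mathbb{P}^1\times\mathbb{P}^1$. The non-zero Betti
  numbers with $i\geq1$ are $\beta_{1,2}=9$, $\beta_{2,3}=16$,
  $\beta_{3,4}=9$ and $\beta_{4,6}=1$. In particular
  $(\tau_1,\tau_2,\tau_3)=(2,3,4)$.
\end{example}

Betti numbers can be read off from the fibers. For a fiber $\mathcal{F}$ let
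$K(\mathcal{F})$ be the simplicial complex of all subsets of the supports
$\supp(u)$, $u\in\mathcal{F}$.

\begin{theorem}[\cite{bh}, {\cite[Theorem 9.2]{ms}}]
  \label{thm:betti-formula}
  The number $\beta_{i,j}$ is the sum of
  $\dim_{\mathbb{K}}\tilde H_{i-1}(K(\mathcal{F});\mathbb{K})$ over all fibers
  $\mathcal{F}$ of degree $j$.
\end{theorem}

Kahle \cite{kahle} proved that $\tau_1\geq2^{g-1}$. From the corresponding
bound on supports he deduced that the marginal polytope is
$(2^{g-1}-1)$-neighborly. We ask what the smallest non-face says about the
rest of the free resolution. The answer involves the numbers
\begin{equation}
  d_m=2^g-2^{g-m},\qquad m=0,1,\ldots,g,
\end{equation}
of which $d_1$ is Kahle's bound. Below degree $2^g$, a minimal $i$-th syzygy
has one of the degrees $d_i,\ldots,d_g$ (Theorem~\ref{thm:syzygies}). If
$\Delta$ consists of all sets of fewer than $g$ elements and $n>g$, then
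$\tau_1,\ldots,\tau_{g+1}$ are exactly $d_1,\ldots,d_g,2^g$
(Corollary~\ref{cor:uniform}). For fixed $i$, a weaker form of the gaps
persists up to any fixed multiple of $2^g$ (Theorem~\ref{thm:runs}). The first
two results rest on a statement about sets of tables, to which we turn now.

\section{A gap theorem for tables}
\label{sec:gap}

For a non-empty subset $T$ of a fiber, the \emph{meet} $\bigwedge T$ is the
table $x\mapsto\min_{u\in T}u(x)$. It is the exponent of the greatest common
divisor of the monomials $p^u$, $u\in T$. The \emph{reduced degree} of $T$ is
\begin{equation}
  \rho(T)=\abs{u}-\abs{\textstyle\bigwedge T},\qquad u\in T.
\end{equation}

\begin{theorem}
  \label{thm:gap}
  Let $T$ be a non-empty subset of a fiber. If $\rho(T)<2^g$, then
  $\rho(T)=d_m$ for some $m\in\set{0,\ldots,g}$.
\end{theorem}

The case of two tables answers a question in design theory. A
\emph{$[t]$-trade} is a pair of disjoint multisets of subsets of $N$, called
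blocks, such that each set of at most $t$ points lies in equally many blocks
of both. The common size of the two multisets is the \emph{volume}. The
classical $t$-$(v,k)$ trades are the $[t]$-trades on $v$ points whose blocks
all have size $k$.

\begin{corollary}[Gaps conjecture]
  \label{cor:trades}
  Let $1\leq t<n$. A non-empty $[t]$-trade of volume less than $2^{t+1}$, with
  or without repeated blocks, has volume $2^{t+1}-2^a$ for some
  $a\in\set{0,\ldots,t}$.
\end{corollary}

\begin{proof}
  The two multisets are tables $u,v$ on $\set{0,1}^N$ with disjoint supports.
  By inclusion--exclusion they have equal marginals on all sets of at most $t$
  elements. The volume is $\rho(\set{u,v})$, so Theorem~\ref{thm:gap} applies
  with $g=t+1$.
\end{proof}

\begin{remark}[Earlier work on trades]
  The minimum volume $2^t$ is due to Frankl and Pach \cite{fp} and to Hwang
  \cite{hwang}. The statement of Corollary~\ref{cor:trades} was conjectured by
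  Khosrovshahi and Malik and by Mahmoodian and Soltankhah \cite{masol}; see
  \cite{gkkk} for the history. Krotov \cite{krotov} proved it for trades
  without repeated blocks, by reducing modulo two and using the
  Kasami--Tokura classification of low weight Reed--Muller codewords
  \cite{kt}. Ghorbani, Kamali, Khosrovshahi and Krotov \cite{gkkk} determined
  the volumes of such trades below $2.5\cdot2^t$. They list the conjecture
  for repeated blocks as open, and we know of no later proof. Our argument
  does not use \cite{kt}.
\end{remark}

\begin{remark}[Cell bounds]
  If $T$ is a whole fiber, then $\bigwedge T$ consists of the best lower
  bounds on the cell counts that follow from the marginals. So $\rho(T)$ is
  the number of individuals in the sample that these bounds do not account
  for.
\end{remark}

We first prove Theorem~\ref{thm:gap} for binary variables, and afterwards
encode arbitrary variables by binary ones.

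\subsection{The binary case}

Let $\mathcal{X}=\set{0,1}^N$. For $B\subseteq N$ and
$w:\mathcal{X}\to\mathbb{Z}$ put
\begin{equation}
  e_B(x)=\prod_{l\in B}(-1)^{x_l},\qquad
  \hat w(B)=\sum_{x\in\mathcal{X}}w(x)e_B(x).
\end{equation}
The $e_B$ are the characters of $(\mathbb{Z}/2\mathbb{Z})^n$. We have
$e_Be_{B'}=e_{B\triangle B'}$ and the inversion formula
\begin{equation}
  \label{eq:inversion}
  2^nw(x)=\sum_{B\subseteq N}\hat w(B)e_B(x).
\end{equation}
The induction will not preserve equality of marginals, so we replace it by a
weaker relation.

\begin{definition}
  Let $s\geq0$ be an integer. Two tables $u,v$ are \emph{$s$-congruent} if
  $\hat u(B)\equiv\hat v(B)\pmod{2^s}$ for all $B\subseteq N$. An
  \emph{$s$-family of degree $D$} is a non-empty set of pairwise $s$-congruent
  tables of degree $D$ such that, for each cell $x$, one of them vanishes at
  $x$.
\end{definition}

The next lemma uses an expansion familiar from divisible codes \cite{ward}.

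\begin{lemma}
  \label{lem:congruent}
  Two tables with equal marginals on all sets of fewer than $g$ elements are
  $g$-congruent.
\end{lemma}

\begin{proof}
  Let $w$ be their difference. Since $(-1)^{x_l}=1-2x_l$,
  \begin{equation}
    \hat w(B)=\sum_{B'\subseteq B}(-2)^{\abs{B'}}
    \sum_{x}w(x)\prod_{l\in B'}x_l.
  \end{equation}
  The inner sum is an entry of the marginal $w_{B'}$, so it vanishes for
  $\abs{B'}<g$. The other terms are multiples of $2^g$.
\end{proof}

The main step is to cut two tables along a hyperplane and to splice their
lighter halves.

\begin{lemma}[Splicing]
  \label{lem:splice}
  If there is an $s$-family of degree $D$ with $0<D<2^s$, then
  $D\geq2^{s-1}$ and there is an $(s-1)$-family of degree $D-2^{s-1}$.
\end{lemma}

\begin{proof}
  Let $T$ be the family. As $D>0$, we have $s\geq1$, and $T$ has at least two
  members. Fix a cell $x$. Choose $v\in T$ with $v(x)=0$ and any other
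  $u\in T$, and put $w=u-v$. Every $\hat w(B)$ is a multiple of $2^s$ of
  absolute value at most $2D<2^{s+1}$. Hence
  \begin{equation}
    \hat w(B)\in\set{-2^s,0,2^s}\qquad\text{for all }B\subseteq N.
  \end{equation}
  Since $w(x)\geq0$, the sum in \eqref{eq:inversion} is non-negative. Since
  $w\neq0$, not all of its terms vanish. So some term is positive, that is,
  there is a set $B$ with
  \begin{equation}
    \label{eq:choice}
    \hat w(B)\,e_B(x)=2^s.
  \end{equation}
  Let $H=\set{y\in\mathcal{X}:e_B(y)=e_B(x)}$. Its indicator function is
  $\one_H=\frac12(1+e_B(x)e_B)$, so for every $B'\subseteq N$
  \begin{equation}
    \label{eq:half}
    \widehat{w\one_H}(B')
    =\tfrac12\bigl(\hat w(B')+e_B(x)\,\hat w(B\triangle B')\bigr).
  \end{equation}
  This is always a multiple of $2^{s-1}$. For $B'=\emptyset$ it equals
  $2^{s-1}$, by \eqref{eq:choice} and $\hat w(\emptyset)=\abs{u}-\abs{v}=0$.
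  Now define
  \begin{equation}
    z_x=u-w\one_H=
    \begin{cases}
      v & \text{on } H,\\
      u & \text{outside } H.
    \end{cases}
  \end{equation}
  This is a table, and it vanishes at $x$ because $x\in H$. By
  \eqref{eq:half} it has degree $D-2^{s-1}$, which is therefore non-negative.
  Also by \eqref{eq:half}, it is $(s-1)$-congruent to $u$, and hence to every
  member of $T$. Thus $\set{z_x:x\in\mathcal{X}}$ is an $(s-1)$-family of
  degree $D-2^{s-1}$.
\end{proof}

\begin{lemma}
  \label{lem:power}
  If there is an $s$-family of degree $D<2^s$, then $2^s-D=2^a$ for some
  $a\in\set{0,\ldots,s}$.
\end{lemma}

\begin{proof}
  We use induction on $s$. If $D=0$, which is forced when $s=0$, take $a=s$.
  Otherwise Lemma~\ref{lem:splice} gives an $(s-1)$-family of degree
  $D'=D-2^{s-1}<2^{s-1}$, and $2^{s-1}-D'=2^s-D$.
\end{proof}

If $T$ is a non-empty subset of a fiber, then by Lemma~\ref{lem:congruent} the
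tables $u-\bigwedge T$, $u\in T$, form a $g$-family of degree $\rho(T)$. So
Lemma~\ref{lem:power} proves Theorem~\ref{thm:gap} for binary variables.

\subsection{The non-binary case}

The collapsing maps of \cite{kahle} identify cells and can enlarge the meet.
We use an embedding instead. Let
$\tilde N=\set{(l,c):l\in N,\ c\in\mathcal{X}_l}$, and define
$\iota:\mathcal{X}\to\set{0,1}^{\tilde N}$ by letting the coordinate $(l,c)$
of $\iota(x)$ be $1$ exactly when $x_l=c$. This map is injective. For a table
$u$ let $\tilde u$ be the table with $\tilde u(\iota(x))=u(x)$ that vanishes
outside the image of $\iota$.

\begin{lemma}
  \label{lem:embed}
  If $T$ is a non-empty subset of a fiber, then the tables
  $\widetilde{u-\bigwedge T}$, $u\in T$, form a $g$-family of degree $\rho(T)$
  on $\set{0,1}^{\tilde N}$.
\end{lemma}

\begin{proof}
  The map $u\mapsto\tilde u$ preserves degrees and meets. Any set of fewer
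  than $g$ coordinates of $\iota(x)$ is a function of $x_B$ for a set $B$
  with $\abs{B}<g$, and $B$ is a face of $\Delta$. So the new tables have
  equal marginals on all subsets of $\tilde N$ with fewer than $g$ elements,
  and Lemma~\ref{lem:congruent} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
  Combine Lemmas~\ref{lem:embed} and~\ref{lem:power}.
\end{proof}

\section{Syzygies}
\label{sec:syzygies}

To pass from tables to the resolution we use a toric counterpart of the
lcm-lattice of Gasharov, Peeva and Welker \cite{gpw}. For a fiber
$\mathcal{F}$ of positive degree, let $P(\mathcal{F})$ be the set of non-zero
meets of non-empty subsets of $\mathcal{F}$, ordered entrywise. We identify
this poset with its order complex. The first lemma is standard; the nerve in
its proof is the complex studied in \cite{ov}.

\begin{lemma}
  \label{lem:poset}
  The complex $K(\mathcal{F})$ is homotopy equivalent to $P(\mathcal{F})$, and
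  to the complex of all $T\subseteq\mathcal{F}$ with $T=\emptyset$ or
  $\bigwedge T\neq0$.
\end{lemma}

\begin{proof}
  The simplices $\supp(u)$, $u\in\mathcal{F}$, cover $K(\mathcal{F})$. Those
  with $u\in T$ intersect in the simplex $\supp(\bigwedge T)$. So the last
  complex is the nerve of this cover, and it is homotopy equivalent to
  $K(\mathcal{F})$ by the nerve theorem \cite[Theorem 10.6]{bjorner}. On the
  poset of its non-empty faces, the map
  $T\mapsto\set{u\in\mathcal{F}:u\geq\bigwedge T}$ is a closure operator whose
  image is anti-isomorphic to $P(\mathcal{F})$. A poset is homotopy equivalent
  to the image of a closure operator \cite[Corollary 10.12]{bjorner}.
\end{proof}

\begin{lemma}
  \label{lem:dimension}
  If $\mathcal{F}$ has degree $d_m$ with $1\leq m\leq g$, then
  $\dim P(\mathcal{F})\leq m-1$. If it has degree $2^g$, then
  $\dim P(\mathcal{F})\leq g$.
\end{lemma}

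\begin{proof}
  Let $j$ be the degree of $\mathcal{F}$. For an element $c=\bigwedge T$ of
  $P(\mathcal{F})$ we have $j-\abs{c}=\rho(T)<j\leq2^g$. By
  Theorem~\ref{thm:gap}, $j-\abs{c}$ is one of the numbers $d_0,\ldots,d_g$
  that are less than $j$. There are $m$ such numbers in the first case and
  $g+1$ in the second. The elements of a chain have distinct degrees.
\end{proof}

Our main result holds for every complex $\Delta$, all state spaces, and every
field.

\begin{theorem}
  \label{thm:syzygies}
  Let $i\geq1$ and $j<2^g$. If $\beta_{i,j}\neq0$, then $j=2^g-2^{g-m}$ for
  some $m$ with $i\leq m\leq g$. In particular,
  \begin{equation}
    \tau_i\geq2^g-2^{g-i}\quad\text{for }1\leq i\leq g,
    \qquad
    \tau_i\geq2^g\quad\text{for }i>g.
  \end{equation}
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:betti-formula} there is a fiber $\mathcal{F}$ of degree
  $j>0$ with $\tilde H_{i-1}(K(\mathcal{F});\mathbb{K})\neq0$. If
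  $\bigwedge\mathcal{F}$ were non-zero, $K(\mathcal{F})$ would be a cone.
  Hence $j=\rho(\mathcal{F})$, and Theorem~\ref{thm:gap} gives $j=d_m$ with
  $1\leq m\leq g$. By Lemma~\ref{lem:poset}, $P(\mathcal{F})$ has non-zero
  reduced homology in dimension $i-1$. Lemma~\ref{lem:dimension} gives
  $i\leq m$.
\end{proof}

\begin{example}
  For $g=4$, the only positions with $i\geq1$ and $j<16$ at which
  $\beta_{i,j}$ can be non-zero are the following:
  \begin{equation}
    \begin{array}{c|cccc}
          & j=8 & j=12 & j=14 & j=15\\ \hline
      i=1 & *   & *    & *    & *\\
      i=2 &     & *    & *    & *\\
      i=3 &     &      & *    & *\\
      i=4 &     &      &      & *
    \end{array}
  \end{equation}
  For every $g\geq3$ we get $\tau_2\geq3\cdot2^{g-2}>2^{g-1}+1$, so there are
  no linear relations among the generators of degree $2^{g-1}$.
\end{example}

\begin{remark}[Related work]
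  Petrovi\'c and Stokes \cite{ps} use the syzygies of the Stanley--Reisner
  ring of $\Delta$ to exhibit degrees of minimal generators of
  $\mathcal{I}_\Delta$. Their results thus concern $i=1$, as does the bound
  in \cite{kahle}. For $1\leq i\leq g$, the number $d_i$ is half of the $i$-th
  generalized Hamming weight of a Reed--Muller code of minimum distance $2^g$
  and length greater than $2^g$ \cite{wei}. Such weights are known to be the
  initial degrees in the resolution of a matroid ideal \cite{jv}.
\end{remark}

\section{Models that attain the bounds}
\label{sec:sharp}

The initial degrees are not determined by $g$ alone. If the variables are
binary and $\Delta$ has a single minimal non-face, the Markov basis found in
\cite[Section 4]{kahle} consists of $2^{n-g}$ moves with disjoint supports.
The ideal is then a complete intersection, and $\tau_i=i\,2^{g-1}$ for
$i\leq2^{n-g}$. We show that the bounds are attained when the smallest
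non-faces overlap.

\begin{theorem}
  \label{thm:sharp}
  Suppose that some set of $g+1$ variables contains $r\geq1$ distinct
  non-faces of cardinality $g$. Then $\tau_i=2^g-2^{g-i}$ for
  $1\leq i\leq\min(r,g)$. If $r\geq g$, then also $\tau_{g+1}=2^g$.
\end{theorem}

\begin{proof}
  Let the set be $G_0=\set{1,\ldots,g+1}$ and put $G_l=G_0\setminus\set{l}$.
  We may assume that $G_0,G_1,\ldots,G_r$ are non-faces. Choose two states,
  called $0$ and $1$, for each variable in $G_0$, and fix one state for every
  other variable. This gives a cube $\set{0,1}^{G_0}\subseteq\mathcal{X}$.
  Functions on this cube are extended by zero.

  Put $y_l=e_{G_l}$ for $0\leq l\leq g$. Since $y_0y_l=(-1)^{x_l}$ for
  $l\geq1$, the map $(y_0,\ldots,y_g)$ is a bijection from the cube to
  $\set{\pm1}^{g+1}$. If $l\leq r$ and $B\in\Delta$, there is a variable in
  $G_l\setminus B$. Flipping it preserves $x_B$ and changes the sign of $y_l$,
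  so the marginal of $y_l$ on $B$ is zero. Therefore the tables
  \begin{equation}
    \label{eq:facets}
    \tfrac12(1\pm y_l),\qquad 0\leq l\leq\min(r,g),
  \end{equation}
  lie in one fiber, of degree $2^g$. In the coordinates $y_l$ they are
  indicator functions of facets of the cube.

  Let $1\leq i\leq\min(r,g)$. For $S\subseteq\set{0,\ldots,i}$ let $W_S$ be
  the set of the $2^{g+1-\abs{S}}$ points of the cube where $y_l=1$ for all
  $l\in S$, and put $W=W_{\set{0,\ldots,i}}$. The tables
  \begin{equation}
    u_l=\tfrac12(1+y_l)-\one_W,\qquad 0\leq l\leq i,
  \end{equation}
  lie in one fiber $\mathcal{F}$, of degree $d_i$. For non-empty $S$, the meet
  of the $u_l$ with $l\in S$ is $\one_{W_S}-\one_W$. For the non-empty proper
  subsets $S$ of $\set{0,\ldots,i}$ these meets are non-zero, distinct, and
  ordered by reverse inclusion of $S$. So $P(\mathcal{F})$ contains the
  barycentric subdivision of the boundary of an $i$-simplex. This is a
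  non-zero $(i-1)$-cycle. It cannot be a boundary, because
  $\dim P(\mathcal{F})\leq i-1$ by Lemma~\ref{lem:dimension}. Hence
  $\beta_{i,d_i}\neq0$.

  If $r\geq g$, then \eqref{eq:facets} lists all facets of the cube. Their
  non-zero meets are the indicator functions of the non-empty proper faces.
  They form a $g$-sphere in the poset of the fiber, which has dimension at
  most $g$ by Lemma~\ref{lem:dimension}. Hence $\beta_{g+1,2^g}\neq0$.
  Theorem~\ref{thm:syzygies} supplies the matching lower bounds.
\end{proof}

\begin{corollary}
  \label{cor:uniform}
  Let $\Delta=\set{B\subseteq N:\abs{B}\leq k}$ with $1\leq k\leq n-2$. Then,
  for all state spaces and over every field,
  \begin{equation}
    \tau_i=2^{k+1}-2^{k+1-i}\quad\text{for }1\leq i\leq k+1,
    \qquad \tau_{k+2}=2^{k+1}.
  \end{equation}
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:sharp} with $g=k+1$ and $r=k+2$.
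\end{proof}

For instance, the graph model of the complete graph on at least four vertices
has initial degrees $4,6,7,8$.

\begin{remark}[Degrees of generators]
  Each $d_m$ with $1\leq m<g$ is the degree of a minimal generator for some
  model. Take $n=g$, let $\Delta$ consist of the proper subsets of $N$, and
  let the first $m$ variables be ternary and the others binary. Two tables
  have equal marginals exactly when their difference sums to zero along all
  axis-parallel lines. With $\delta_c$ the indicator of the state $c$, put
  \begin{equation}
    w=\bigl((\delta_0-\delta_1)^{\otimes m}-(\delta_0-\delta_2)^{\otimes m}\bigr)
    \otimes(\delta_0-\delta_1)^{\otimes(g-m)}.
  \end{equation}
  Its entries are $\pm1$ on $Y\times\set{0,1}^{g-m}$, where
  $Y=(\set{0,1}^m\cup\set{0,2}^m)\setminus\set{0}$, and zero elsewhere. So its
  positive and negative parts $w^+,w^-$ lie in a fiber of degree $d_m$.

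  Let $v$ be in this fiber and put $z=w^+-v$. Outside $\supp(w)$ we have
  $z\leq0$, and the line sums in the last direction force $z=0$ there. Every
  line meets $\supp(w)$ in zero or two cells, and these pairs form a connected
  graph on $\supp(w)$. So $z$ is an integer multiple of $w$, and $v\geq0$
  leaves only $z=0$ and $z=w$. The fiber is thus $\set{w^+,w^-}$, and
  $\beta_{1,d_m}\neq0$ by Theorem~\ref{thm:betti-formula}.

  We have not determined which of the remaining positions allowed by
  Theorem~\ref{thm:syzygies} occur.
\end{remark}

\section{Syzygies of higher degree}
\label{sec:higher}

In binary notation, each of $d_1,\ldots,d_g$ is a single run of ones followed
by zeros. In this last section we show that, for fixed $i$, the number of runs
stays bounded up to any fixed multiple of $2^g$. A run always means a maximal
block of consecutive ones.

The \emph{spectral norm} $\|f\|$ of a real function on
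$(\mathbb{Z}/2\mathbb{Z})^n$ is the sum of the absolute values of its
coefficients in the basis of characters. It is submultiplicative and at least
$\max\abs{f}$. We need the following theorem of Green and Sanders.

\begin{theorem}[{\cite[Theorem 1.3]{gs}}]
  \label{thm:gs}
  If $f:(\mathbb{Z}/2\mathbb{Z})^n\to\set{0,1}$ has $\|f\|\leq M$, then
  $f=\sum_{s=1}^L\pm\one_{V_s}$ with subgroups $V_s$, where $L$ is bounded in
  terms of $M$ alone.
\end{theorem}

The same conclusion holds for an integer valued $f$ with $\|f\|\leq M$.
Indeed, $f$ takes its values in $[-M,M]$. By Lagrange interpolation, the
indicator of each level set is a polynomial in $f$, and so its norm is bounded
in terms of $M$. Theorem~\ref{thm:gs} then applies to each level set.

\begin{theorem}
  \label{thm:runs}
  For all $i\geq1$ and $C\geq1$ there is a constant $c=c(i,C)$ with the
  following property. For every hierarchical model, if $\beta_{i,j}\neq0$ and
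  $j\leq C2^g$, then the binary expansion of $j$ has at most $c$ runs. Hence,
  over all models with a given $g$, there are at most $(g+\log_2C+2)^{2c}$
  such degrees $j$.
\end{theorem}

\begin{proof}
  Choose a fiber $\mathcal{F}$ of degree $j$ with
  $\tilde H_{i-1}(K(\mathcal{F});\mathbb{K})\neq0$. The nerve in
  Lemma~\ref{lem:poset} cannot contain all subsets of $\mathcal{F}$ with at
  most $i+1$ elements, for then it would have the $i$-skeleton of a simplex.
  So $\mathcal{F}$ contains at most $i+1$ tables whose meet is zero. By
  Lemma~\ref{lem:embed} we obtain a $g$-family $\set{u_0,\ldots,u_i}$ of
  degree $j$ on a binary cube, where repetitions are allowed. With
  $w_l=u_0-u_l$ we have
  \begin{equation}
    \label{eq:max}
    j=\sum_x\max_{0\leq l\leq i}w_l(x).
  \end{equation}

  Regard $f_l=2^{-g}\hat w_l$ as a function on the group of sets $B$ under
  symmetric difference. Its characters are the maps $B\mapsto e_B(x)$. So
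  $f_l$ is integer valued, and
  $\|f_l\|=2^{-g}\sum_x\abs{w_l(x)}\leq2C$. Therefore $f_l$ is a signed sum of
  at most $L=L(C)$ indicators of subgroups. For a subgroup $V$ with
  annihilator $U$ we have $\one_V=\abs{U}^{-1}\widehat{\one_U}$. It follows
  that each $w_l$ is a sum of at most $L$ functions
  $\pm2^g\abs{U}^{-1}\one_U$, with $U$ a subgroup of the cube.

  As $w_0=0$, at most $iL$ subgroups occur altogether. According to which of
  them contain a given point, the cube splits into at most $2^{iL}$ classes.
  By inclusion--exclusion, the size of each class is a signed sum of at most
  $2^{iL}$ orders of subgroups, and these are powers of two. On each class the
  maximum in \eqref{eq:max} is constant, and it is a signed sum of at most $L$
  numbers $2^a$ with $a\in\mathbb{Z}$. Thus $j$ is a signed sum of at most
  $c=L4^{iL}$ such numbers.

  Form this sum by adding the positive terms first, so that all partial sums
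  are non-negative. Each step flips a single binary digit, or replaces a
  string $01\cdots1$ by $10\cdots0$, or does the reverse. It creates at most
  one additional run, so $j$ has at most $c$ runs. Finally, each run
  contributes a number $2^a-2^b$ with integers $0\leq a,b\leq g+\log_2C+1$,
  which gives the count.
\end{proof}

\begin{remark}[Trades of larger volume]
  The proof uses only that $j$ is the degree of a $g$-family with at most
  $i+1$ members. So the volume of a $[t]$-trade, with or without repeated
  blocks, has at most $c(1,C)$ runs whenever it is at most $C2^{t+1}$. For
  fixed $C$, the proportion of integers up to $C2^{t+1}$ that are volumes of
  $[t]$-trades therefore tends to zero exponentially fast in $t$.
\end{remark}

\end{document}
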